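# Exact Error Rates for Learning from Positive Examples with Malicious Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Kearns and Li showed that an algorithm seeing only positive examples can tolerate few malicious errors, and they left two questions about such algorithms open. We determine how far their bounds can be improved, for every concept class. For accuracy $\epsilon\le1/4$ and confidence parameter $\delta<1/(\tau+1)$, the optimal positive-only error rate is exactly $\epsilon/(\tau+\epsilon)$, where the integer $\tau$ is within one of their splittability number. We find the optimal sample size within universal constants at rates up to half of this value (for $\delta\le1/16$), and its exact leading term as $\delta\to0$ at every positive rate below it. Both open questions are answered.

For polynomial-time algorithms and small $\delta$, the same formula holds with $\tau$ replaced by a computational analogue. Up to constant factors, the tolerable error rate is then the reciprocal of the error-free sample size. If one-way permutations exist, the efficient rate can fall short of the absolute rate by any polynomial factor.

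## 1 Introduction

This paper is about learning from positive examples when an adversary supplies some of them. We work in Valiant's malicious error model [20]. With probability $\beta$, each example is replaced by an arbitrary point. The learner never requests a negative example, yet with probability $1-\delta$ its hypothesis must have error below $\epsilon$ on both the positive and the negative distribution.

Kearns and Li [18] proved that if a class is *positive $t$-splittable* and $\delta\le1/t$, then such a learner needs $\beta<\epsilon/(t-1)$. Algorithms for monomials, $k$CNF and symmetric functions match this bound within constant factors. They asked two questions.

1. Can the restriction $\delta\le 1/t$ be removed [18, after Theorem 2]?
2. Their algorithm for symmetric functions uses $O((n/\epsilon)(\ln n+\ln(1/\delta)))$ examples, while $\Theta((n+\ln(1/\delta))/\epsilon)$ suffice without errors. Is the extra factor of $n$ necessary [18, after Theorem 10]?

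They also remarked that general trade-offs between sample size and error rate might be hard to prove.

We show that one integer $\tau$ governs all of these matters. It equals $t-1$ or $t$, where $t$ is the largest number for which the class is positive $t$-splittable. Let $\epsilon\le1/4$. For $\delta<1/(\tau+1)$, the optimal error rate of every class is exactly $\epsilon/(\tau+\epsilon)$. For $\delta\le1/16$ and $\beta$ at most half this rate, the optimal sample size is

$$\Theta\left(\frac{\tau+\ln(1/\delta)}{\epsilon}+\frac{\tau\,\ln(1/\delta)}{\epsilon\,\ln(\epsilon/(\tau\beta))}\right).$$

For every positive $\beta$ below the optimal rate, we also find the exact coefficient of $\ln(1/\delta)$ as $\delta\to0$.

The answer to the first question is that the restriction cannot be relaxed at all: the bound $\epsilon/(t-1)$ can fail as soon as $\delta>1/t$. We give the sharp replacement for $\delta<1/2$. The answer to the second is that the factor $n$ multiplying $\ln(1/\delta)$ is necessary, while the term $n\ln n$ is not.

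Our other theme is efficiency. Efficient error tolerance turns out to be equivalent to a search problem that mentions neither errors nor distributions: given a set of positive examples, find one that is implied by the others. The equivalence loses nothing in the error rate. It also gives a converse to the general transformation of [18, Theorem 12], which uses both kinds of examples to turn a learner with sample size $s$ into one tolerating rate $\Omega((\ln s)/s)$. We show that any efficient positive-only learner tolerating rate $\beta$ yields an efficient learner with sample size $O(1/\beta)$. So without negative examples, no class admits more than a constant-factor gain over the reciprocal of its best efficient sample size. We make no new claim about algorithms that use both kinds of examples.

We turn to earlier work. Natarajan [19] characterized error-free learning with one-sided error through intersections of concepts. Darnstädt [11] and Hanneke [13] found the optimal error-free sample size for intersection-closed classes, and Ben-David et al. [4] treat proper positive-only learning. The parameter $\tau$ is a one-sided variant of the star number [15], and it is close to non-redundancy in constraint satisfaction [8].

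With examples of both kinds, Auer and Cesa-Bianchi [2] made the closure algorithm error-tolerant. Cesa-Bianchi et al. [10] and Blanc [6] studied the optimal error and sample size. Closest in spirit to our setting is targeted poisoning. There, Hanneke et al. [14] show that the optimal error is proportional to the poisoning rate times the Vapnik-Chervonenkis dimension, and Balcan et al. [3] predict only where all nearly consistent concepts agree. The algorithm of Section 4 is the one-sided form of that rule, and it extends the counting algorithms of [18, 20]. We credit other borrowed ideas where we use them.

## 2 Definitions for positive-only learning

**Concepts and errors.** A concept class $C$ is a family of subsets of a countable domain $X$. A set *accepts* its members and *rejects* all other points. A target $c\in C$ comes with arbitrary distributions $D^+$ on $c$ and $D^-$ on $X\setminus c$. A hypothesis is any set $h\subseteq X$; we do not consider probabilistic hypotheses. Its errors are $e^+(h)=D^+(X\setminus h)$ and $e^-(h)=D^-(h)$, with $e^-(h)=0$ if $c=X$. It is *$\epsilon$-good* if both errors are less than $\epsilon$.

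**Malicious errors.** On each call, independently, the oracle returns a draw from $D^+$ with probability $1-\beta$. Otherwise it returns a point chosen by an unbounded adversary who knows the whole history. An algorithm using only this oracle is *$(\epsilon,\delta,\beta)$-tolerant* if, for every target, pair of distributions and adversary, its output is $\epsilon$-good with probability at least $1-\delta$. The adversary may itself draw from $D^+$, so tolerance at one rate implies tolerance at all smaller rates.

As in [18], $E_{MAL,+}(C)$ is the supremum of the tolerable rates for given $\epsilon$ and $\delta$. We write $S_C(\epsilon,\delta,\beta)$ for the least worst-case sample size of an $(\epsilon,\delta,\beta)$-tolerant algorithm. Results for negative-only learning follow by complementing the concepts.

**Stars.** A *$k$-star* consists of points $v,u_1,\dots,u_k$ and concepts $c_0,c_1,\dots,c_k$ such that every $c_j$ contains $v$, and $u_i\in c_j$ exactly when $i\ne j$. In particular, $c_0$ contains all of the points. Let $\tau=\tau(C)$ be the largest $k$ for which a $k$-star exists.

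Omitting $c_0$ gives the definition of positive $k$-splittability. Conversely, the last concept of a $t$-splitting can serve as $c_0$ for the others. Hence $t-1\le\tau\le t$ for the largest possible $t$.

**Standing assumptions.** Throughout, $0<\epsilon\le1/4$, $0<\delta<1/2$ and $1\le\tau<\infty$. If stars of every size exist, the proof of Theorem 1 shows that no positive rate is tolerable.

**Tools.** Let $\mathrm{kl}(p\|q)=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q}$. We use the Chernoff and Hoeffding bounds, the data processing inequality for relative entropy, and the following theorem.

**Fact B** (Bollobás [7]). Let $(K_i,B_i)$, $1\le i\le N$, be pairs of sets with $|K_i|\le j$ and $|B_i|\le d$. Suppose that $K_i\cap B_{i'}=\emptyset$ exactly when $i=i'$. Then $N\le\binom{d+j}{j}$.

## 3 Absolute limits on positive-only learning

The bounds of this section hold regardless of computation time. The first sharpens the induced-distribution argument of [18, Theorem 2] by counting the targets for which a single hypothesis can be good.

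**Theorem 1** *Let $g=\lceil(1-\delta)(\tau+1)\rceil-1$. No algorithm for $C$ is $(\epsilon,\delta,\epsilon/(g+\epsilon))$-tolerant.*

**Proof:** Since $\delta<1/2$, we have $g\ge1$ and $\tau\le2g$. Fix a $\tau$-star, and let $\beta=\epsilon/(g+\epsilon)$, so that $(1-\beta)\epsilon/g=\beta$.

For target $c_j$, let $D^+$ give weight $\epsilon/g$ to each $u_i$ with $i\neq j$, and the remaining weight to $v$. If $j\ge1$, concentrate $D^-$ on $u_j$ and let the adversary always return $u_j$. If $j=0$, let the adversary return $v$. In all $\tau+1$ cases, the oracle returns each $u_i$ with probability $\beta$ and returns $v$ otherwise. The output therefore has the same distribution in all cases.

Suppose a hypothesis rejects $u_i$ exactly for $i\in R$. It is good for $c_j$ with $j\ge1$ only if $j\in R$ and $|R|\le g$. It is good for $c_0$ only if $|R|\le g-1$. So it is good for at most $g$ targets. For some target, the probability of success is thus at most $g/(\tau+1)<1-\delta$. □

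For any positive $t$-splittable class with $t\ge2$ and any $\delta<1/2$, it follows that

$$E_{MAL,+}(C)<\frac{\epsilon}{\lceil(1-\delta)t\rceil-1}.$$

The dependence on $\delta$ in Theorem 1 cannot be improved in general.

**Theorem 2** *Let $t\ge3$, let $X=\{v,u_1,\dots,u_t\}$, and let $C$ consist of the $t$ sets $X\setminus\{u_j\}$. Then*

$$E_{MAL,+}(C)\ge\frac{\epsilon}{\lfloor(1-\delta)t\rfloor+\epsilon}.$$

**Proof:** Put $g'=\lfloor(1-\delta)t\rfloor$, and let $\beta$ be below the stated value, so that $g'\beta<\epsilon(1-\beta)$. Choose $\beta<a<a'$ with $g'a'<\epsilon(1-\beta)$. The algorithm picks a uniformly random set $R$ of $g'+1$ indices and takes $m$ examples. It rejects just those $u_i$, $i\in R$, that occur at most $am$ times.

Let the target omit $u_j$. As $m\to\infty$, the following hold with probability tending to $1$, uniformly in $D^+$ and the adversary:

- there are at most $am$ errors;
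- every point $x$ with $(1-\beta)D^+(x)>a'$ occurs more than $am$ times.

If these hold and $j\in R$, then $e^-=0$ and $(1-\beta)e^+\le g'a'$, so the hypothesis is good. Finally, $\Pr[j\in R]=(g'+1)/t>1-\delta$. □

This class is positive $t$-splittable and has $\tau=t-1$. Theorems 1 and 2 therefore meet whenever $\delta t$ is not an integer. For every $\delta>1/t$, the rate is at least $\epsilon/(t-2+\epsilon)>\epsilon/(t-1)$. This answers the first question of Kearns and Li.

We next bound the sample size. Write

$$\beta^*=\frac{\epsilon}{\tau+\epsilon},\qquad z=\epsilon(1-\beta),\qquad \Lambda=\ln\frac{\epsilon}{\tau\beta},$$

with $\Lambda=\infty$ when $\beta=0$. Note that $\beta<\beta^*$ exactly when $\tau\beta<z$.

Suppose $0<\beta<\beta^*$. As $a$ runs from $\beta$ to $z/\tau$, the quantity $\mathrm{kl}(a\|\beta)$ increases from $0$, and $\mathrm{kl}(\tau a\|z)$ decreases to $0$. Let $a^*$ be the point where they meet, and let $\rho=\rho(\tau,\epsilon,\beta)$ be their common value there.

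**Theorem 3** *(a) If $0\le\beta\le\beta^*/2$ and $\delta\le1/16$, then*

$$S_C(\epsilon,\delta,\beta)\ge\max\left\{\frac{\tau}{5\epsilon},\ \frac{\ln(1/\delta)}{5\epsilon},\ \frac{\tau\ln(1/\delta)}{20\,\epsilon\Lambda}\right\}.$$

*(b) Fix $C$, $\epsilon$ and $0<\beta<\beta^*$. Every algorithm using $m$ examples has worst-case failure probability at least $e^{-(\rho+o(1))m}$ as $m\to\infty$.*

**Proof:** Fix a $\tau$-star. For $j\ge1$, let $F_j$ be the event that the hypothesis accepts $u_j$. Whenever the target is $c_j$, we concentrate $D^-$ on $u_j$, so that $F_j$ implies failure. For a distribution $P$, write $P[F]$ for the probability of $F$ when the algorithm receives $m$ independent draws from $P$.

(a) Consider a tolerant algorithm using $m$ examples. Take target $c_0$, let $D^+$ give weight $2\epsilon/\tau$ to each $u_i$ and the rest to $v$, and let all errors be $v$. The induced distribution $P$ gives each $u_i$ weight $q=2z/\tau$. A good hypothesis accepts more than half of the $u_i$, so some $j$ satisfies

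$$P[F_j]\ge(1-\delta)/2\ge15/32.$$

Let $P'$ be $P$ conditioned on avoiding $u_j$. It is an error-free distribution for $c_j$, so $P'[F_j]\le\delta$. A sample from $P$ contains $u_j$ with probability at most $mq$. Hence $15/32\le\delta+mq$, which gives the first bound.

The sample consisting entirely of $v$ is the only sample produced when $D^+$ and the errors are concentrated on $v$, and this can happen for every $c_i$. On that sample, each $u_i$ is therefore accepted with probability at most $\delta$. More than half are accepted with probability at most $2\delta$. Under $P$, this sample has probability at least $(1-2\epsilon)^m\ge e^{-4\epsilon m}$. Thus $\delta\ge(1-2\delta)e^{-4\epsilon m}$, which gives the second bound.

For the third, assume $\beta>0$. Let $P''$ be induced by target $c_j$, with $D^+=P'$ and all errors equal to $u_j$. Then $P''[F_j]\le\delta$, and the relative entropy of $P$ with respect to $P''$ is $\mathrm{kl}(q\|\beta)$. By data processing,

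$$m\cdot\mathrm{kl}(q\|\beta)\ge\tfrac{15}{32}\ln(1/\delta)-\ln2\ge\tfrac15\ln(1/\delta).$$

Since $q\ge\beta$ and $\Lambda\ge\ln2$, we have $\mathrm{kl}(q\|\beta)\le q\ln(q/\beta)\le4\epsilon\Lambda/\tau$. The third bound follows.

(b) Let $Q$ give weight $a^*$ to each $u_i$ and the rest to $v$. We define $\tau+1$ induced distributions.

- For $j\ge1$, let $P_j$ come from target $c_j$, with $D^+$ equal to $Q$ conditioned on avoiding $u_j$, and with all errors equal to $u_j$.
- Let $P_0$ come from target $c_0$, with $D^+(u_i)=\epsilon/\tau$ for all $i$, and with the remaining weight and all errors on $v$.

The relative entropy of $Q$ with respect to $P_j$ is $\mathrm{kl}(a^*\|\beta)=\rho$ for $j\ge1$. For $j=0$ it is $\mathrm{kl}(\tau a^*\|z)=\rho$.

Let $F_0$ be the event that all the $u_i$ are rejected; this is a failure under $P_0$. One of $F_0,\dots,F_\tau$ always occurs, so $Q[F_j]\ge1/(\tau+1)$ for some $j$. Fix $\xi>0$. By the law of large numbers, outside a set of samples of $Q$-probability $o(1)$, the likelihood ratio of $P_j$ to $Q$ is at least $e^{-(\rho+\xi)m}$. Therefore

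$$P_j[F_j]\ge\left(\tfrac1{\tau+1}-o(1)\right)e^{-(\rho+\xi)m}.\qquad\square$$

## 4 An optimal error-tolerant algorithm

One rule attains both bounds of Theorem 3, and the bound of Theorem 1 for small $\delta$. For a sequence $S$ of points and an integer $\theta\ge0$, let

$$h_\theta(S)=\bigcap\{c'\in C:\ c'\text{ rejects at most }\theta\text{ entries of }S\}.$$

The empty intersection is $X$. If $S$ contains at most $\theta$ errors, then the target takes part in the intersection, and $e^-=0$. The work lies in bounding $e^+$ without losing a logarithm or even a constant factor.

**Theorem 4** *Suppose $\beta m<\theta+1$ and $\tau(\theta+1)+1<zm$. If $S$ consists of $m$ examples from the oracle, then $h_\theta(S)$ fails to be $\epsilon$-good with probability at most*

$$\exp\left(-m\,\mathrm{kl}\Big(\tfrac{\theta+1}{m}\,\Big\|\,\beta\Big)\right)+2\exp\left(-m\,\mathrm{kl}\Big(\tfrac{\tau(\theta+1)+1}{m}\,\Big\|\,z\Big)\right).$$

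**Proof:** Let $c$ be the target. We need two lemmas. Entries of a sequence are distinguished by position, even when they are equal as points.

**Lemma 5** *Let $T$ be a finite sequence of points of $c$. Let $\mathcal F\subseteq C$ be a family whose members each reject at most $r$ entries of $T$. Suppose either that some $v\in c$ lies in every member of $\mathcal F$, or that $|T|>(\tau+1)r$. Then at most $\tau r$ entries are rejected by some member of $\mathcal F$.*

**Proof:** Take a minimal subfamily that rejects the same entries as $\mathcal F$. Each of its members rejects an entry that the other members accept. Suppose it contains $\tau+1$ distinct members. Under either hypothesis, these have a common point $v\in c$. Together with $c_0=c$ they form a $(\tau+1)$-star, which is impossible. So the subfamily has at most $\tau$ members. □(Lemma 5)

Introduce a blank symbol $\bot$ that no concept rejects. Let $D$ give $\bot$ with probability $\beta$ and a draw from $D^+$ otherwise. For $v\in c$, let $U_v(T)$ be the set of points rejected by some concept that contains $v$ and rejects at most $\theta$ entries of $T$. Put $d=\tau(\theta+1)$ and $a=(d+1)/m<z$.

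The next lemma compares moments with those of a beta distribution, as Campi and Garatti [9] do for random convex programs. Here the comparison comes from Fact B.

**Lemma 6** *Fix $v\in c$. If $T$ consists of $m-1$ independent draws from $D$, then*

$$\Pr[D(U_v(T))\ge z]\le e^{-m\,\mathrm{kl}(a\|z)}.$$

**Proof:** In this proof, "concept" means a concept containing $v$. Fix a sequence $T'$ of $m-1+j$ entries from $c\cup\{\bot\}$. Call a set $K$ of $j$ entries *exposed* if all of them lie in $U_v(T'\setminus K)$. We count the exposed sets.

For each exposed $K$, choose a minimal set of entries $B_K\subseteq T'\setminus K$ with the following property:

> Every concept that rejects $N$ entries of $T'\setminus K$ rejects at least $\min(N,\theta+1)$ entries of $B_K$.

By minimality, each entry of $B_K$ is rejected by some concept that rejects at most $\theta+1$ entries of $B_K$. So $B_K$ has no blanks, and Lemma 5 gives $|B_K|\le d$.

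Let $K'\ne K$ also be exposed, and choose $x\in K'\setminus K$. Some concept $c'$ rejects $x$ and at most $\theta$ entries outside $K'$. Suppose $B_K$ were disjoint from $K'$. Then $c'$ would reject at most $\theta$ entries of $B_K$. By the displayed property, $B_K$ would contain every entry outside $K$ that $c'$ rejects. One of these is $x\in K'$, a contradiction.

Thus $B_K$ is disjoint from $K$ and meets every other exposed set. By Fact B, there are at most $\binom{d+j}{j}$ exposed sets.

Let $Z=D(U_v(T))$. Then $\mathbf E[Z^j]$ is the probability that the last $j$ of $m-1+j$ independent draws form an exposed set. By symmetry,

$$\binom{m-1+j}{j}\,\mathbf E[Z^j]\le\binom{d+j}{j}.$$

Multiplying by $y^j$, where $0<y<1$, and summing over $j\ge0$ gives

$$\mathbf E\big[(1-yZ)^{-m}\big]\le(1-y)^{-(d+1)}.$$

By Markov's inequality, $\Pr[Z\ge z]\le(1-yz)^m(1-y)^{-am}$. Now take $y=\frac{z-a}{z(1-a)}$. Then $1-yz=\frac{1-z}{1-a}$ and $1-y=\frac{a(1-z)}{z(1-a)}$, and the bound becomes $e^{-m\,\mathrm{kl}(a\|z)}$. □(Lemma 6)

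We return to the theorem. Its first term is the Chernoff bound on the probability of more than $\theta$ errors.

Replace each error in $S$ by $\bot$. Whatever the adversary does, the resulting sequence $S_0$ consists of independent draws from $D$. Moreover, $h_\theta(S_0)\subseteq h_\theta(S)$. Put $U=X\setminus h_\theta(S_0)$. It remains to bound the probability of the event $\mathcal E$ that $S_0$ has at most $\theta$ blanks and $D(U)\ge z$.

We have $(\tau+1)\theta\le2\tau\theta<2\epsilon m\le m/2$. On $\mathcal E$ there are therefore more than $(\tau+1)\theta$ non-blank entries. By Lemma 5, at most $\tau\theta$ of them lie in $U$. Hence at least $m/2$ positions $i$ hold a point $v\in c\setminus U$. For each such position, $U=U_v(S_0^{-i})$, where $S_0^{-i}$ omits entry $i$.

For each $i$, condition on entry $i$ and apply Lemma 6. Summing over $i$ gives

$$(m/2)\Pr[\mathcal E]\le m\,e^{-m\,\mathrm{kl}(a\|z)},$$

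which proves Theorem 4. □

**Corollary 7** *Every rate $\beta<\beta^*$ is tolerable, for every $\delta$. If $\delta<1/(\tau+1)$, then*

$$E_{MAL,+}(C)=\frac{\epsilon}{\tau+\epsilon}.$$

*For fixed $C$, $\epsilon$ and $0<\beta<\beta^*$, we have $S_C(\epsilon,\delta,\beta)=(1+o(1))\ln(1/\delta)/\rho$ as $\delta\to0$.*

**Proof:** With $\theta=\lfloor a^*m\rfloor$, Theorem 4 gives failure probability at most $e^{-(\rho-o(1))m}$. Combine this with Theorem 3(b) and with Theorem 1, in which $g=\tau$ when $\delta<1/(\tau+1)$. □

**Corollary 8** *If $0\le\beta\le\beta^*/2$ and $\delta\le1/16$, then, with universal constants,*

$$S_C(\epsilon,\delta,\beta)=\Theta\left(\frac{\tau+\ln(1/\delta)}{\epsilon}+\frac{\tau\ln(1/\delta)}{\epsilon\Lambda}\right).$$

**Proof:** Theorem 3(a) is the lower bound. For the upper bound, let $b=3z/(4\tau)$. Since $z/\tau\ge\beta^*\ge2\beta$, we have $b\ge3\beta/2$. Take $m\ge16\tau/z$ and $\theta+1=\lceil bm\rceil$.

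Then $\tau(\theta+1)+1\le7zm/8$, so the second term in Theorem 4 is at most $2e^{-zm/128}$. The first term vanishes if $\beta=0$. Otherwise let $x=b/\beta$, which is at least $\max(3/2,e^\Lambda/2)$. Then

$$\mathrm{kl}(b\|\beta)\ge b(\ln x-1+1/x)=\Omega(b\ln(2x))=\Omega(\epsilon\Lambda/\tau).$$

Both terms are therefore at most $\delta/2$ for some $m$ of the stated order. □

**Corollary 9** *Monomials over $n$ variables, symmetric functions of $n$ variables, and linear subspaces of $\mathbb F_2^n$ all have $\tau=n$. For each of these classes, $E_{MAL,+}=\epsilon/(n+\epsilon)$ when $\delta<1/(n+1)$. At rate $\beta=\epsilon/(8n)$ and $\delta\le1/16$, each has optimal sample size*

$$\Theta\left(\frac n\epsilon\ln\frac1\delta\right).$$

**Proof:** For monomials and subspaces, take $v=0$, the unit vectors as the $u_i$, the whole domain as $c_0$, and $c_i=\{x:x_i=0\}$. This is an $n$-star. In any star of monomials, each $c_i$ with $i\ge1$ has a literal that $u_i$ violates and the other points satisfy. These literals are distinct, and $v$ satisfies only $n$ literals. In any star of subspaces, the $u_i$ are linearly independent.

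For symmetric functions, a set of points carries a star exactly when their Hamming weights are distinct. There are $n+1$ weights, one of which is used by $v$. Now apply Corollaries 7 and 8. □

The rate $\epsilon/(8n)$ is the one used in [18, Theorem 10], so Corollary 9 answers the second question of Kearns and Li.

## 5 Efficient positive-only learning with errors

The hypothesis $h_\theta(S)$ is easy to evaluate for monomials and symmetric functions. For subspaces, evaluating it contains the NP-hard problem of decoding linear codes [5]. We now show that a much weaker computation achieves the same error rate.

From here on, $C=\bigcup_nC_n$ is a parameterized class whose points and concepts have encodings of length polynomial in $n$. Hypotheses must be evaluatable in polynomial time. Positive parameters written as functions of $n$ are rational, computable in polynomial time, and lie between $1/\mathrm{poly}(n)$ and $\mathrm{poly}(n)$. Let $k=k(n)\ge1$ be an integer.

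**The $k$-Pruning Problem for $C$:**

**Input:** A point $v$, called the *anchor*, and a set $W$ of $k+1$ other points.

**Output:** A point $u\in W$ such that every concept containing $v$ and $W\setminus\{u\}$ also contains $u$. The answer "fail" is allowed only if no concept contains $W\cup\{v\}$.

An input has no valid answer exactly when its points carry a $(k+1)$-star. So $\tau$ is the least $k$ for which the problem is always solvable.

An *efficient $k$-pruner* is a randomized algorithm that gives a valid answer with probability at least $1-\eta$, in time polynomial in $n$ and $\ln(1/\eta)$. One exists for $k=\tau$ whenever we can efficiently decide if some concept contains a given set and omits a given point. For subspaces, Gaussian elimination does this.

**Theorem 10** *Suppose $C$ has an efficient $k$-pruner.*

*(a) For every $\beta<\epsilon/(k+\epsilon)$ there is an $(\epsilon,\delta,\beta)$-tolerant algorithm. Its running time is polynomial in $n$, $\ln(1/\delta)$ and $1/\Delta$, where $\Delta=\epsilon(1-\beta)-k\beta$.*

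*(b) There is a polynomial-time algorithm that tolerates rate $\Omega(\epsilon/k)$ and uses $O((k/\epsilon)\ln(1/\delta))$ examples.*

**Proof:** There are only $2^{\mathrm{poly}(n)}$ inputs to the pruner. Take $\eta$ small enough, and draw its random bits once. Except with probability $\delta/5$, we obtain a deterministic pruner that is correct on all inputs. We assume this from now on.

The following procedure peels off disjoint spanning sets, a device also used for robust geometric fitting [1].

**The sieve.** The input is a sequence $T$, an integer $\theta$ and an anchor $v$. Perform $\theta+1$ rounds of the following steps.

**Step 1.** Start with an empty bin, and add the entries of the current sequence one at a time.

**Step 2.** Whenever the bin holds $k+1$ entries, release one. If some entry equals $v$ or another entry in the bin, release that entry. Otherwise release the entry named by the pruner. If the pruner fails, go directly to Step 3.

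**Step 3.** When all entries have been added, or the pruner has failed, delete from the sequence the entries left in the bin.

The entries that are never deleted *survive*. In the *unanchored* sieve, each round sets aside the first entry of the current sequence as its anchor, and deletes it along with the bin.

**Lemma 11** *Let $c\in C$, and in the anchored case let $v\in c$. If at most $\theta$ entries of $T$ lie outside $c$, then all survivors lie in $c$. For every $T$, the anchored sieve deletes at most $k(\theta+1)$ entries that lie in $c$. The unanchored sieve deletes at most $(k+2)(\theta+1)$ entries in all.*

**Proof:** The $\theta+1$ rounds delete disjoint sets of entries, so some round deletes only entries in $c$. The pruner cannot have failed in that round. Hence every entry remaining after the round was released during it. Taking the releases in reverse order shows that each released entry lies in $c$.

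A bin ends with at most $k$ entries unless the pruner fails, in which case it has $k+1$. If the anchor lies in $c$, one of these $k+1$ lies outside $c$. Both counts follow. □(Lemma 11)

For a sequence $T$ of $m-1$ points and a position $i\in\{1,\dots,m\}$, define a hypothesis $h_{T,i}$. It accepts $x$ if, when $x$ is inserted into $T$ at position $i$, that entry survives the sieve. By Lemma 11, $h_{T,i}\subseteq c$ whenever $T$ has at most $\theta-1$ entries outside $c$ and the anchor, if one is given, lies in $c$. We bound its other error by the leave-one-out argument of [16].

(a) Let $\xi=\Delta/(3k+3)$ and $r=\lceil\xi^{-1}\ln(5/\delta)\rceil$. Choose the least $m\ge2/\xi$ with $re^{-2\xi^2m}\le\delta/5$, and let $\theta=\lceil(\beta+2\xi)m\rceil$.

Over all anchors, there are at most $m|X_n|^m$ hypotheses $h_{T,i}$, where $X_n$ is the domain of $C_n$. Draw a sample $S$ of size $M\ge4(k+2)$. By Hoeffding's bound, a polynomial value of $M$ makes each of the following hold except with probability $\delta/5$.

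(i) There are at most $(\beta+\xi)M$ errors.

(ii) For each of these hypotheses $h$, at least $((1-\beta)e^+(h)-\xi)M$ calls are error-free and return a point that $h$ rejects.

Assume both. First run the unanchored sieve on $S$ with parameter $\lfloor(\beta+\xi)M\rfloor$. Since $k(\beta+\xi)<\epsilon\le1/4$, it deletes fewer than $3M/4+k+2\le M$ entries. Take any survivor as the anchor $v$. By Lemma 11, it lies in the target $c$.

Now form $T$ from $m-1$ independent uniform entries of $S$, and choose $i$ uniformly. Do this $r$ times, and output the union of the $r$ hypotheses $h_{T,i}$.

Each $T$ has $\theta$ or more entries outside $c$ with probability at most $e^{-2\xi^2m}$. Except with probability $\delta/5$, the union is therefore contained in $c$.

Let $Y$ be the fraction of entries of $S$ that lie in $c\setminus h_{T,i}$. Inserting one more uniform entry of $S$ into $T$ gives a sequence of independent uniform entries, and this sequence is independent of $i$. Lemma 11 thus gives

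$$\mathbf E[Y]\le k(\theta+1)/m\le k(\beta+3\xi).$$

By Markov's inequality, $Y\le k(\beta+3\xi)+\xi$ with probability at least $\xi$. Except with probability $\delta/5$, this happens in one of the $r$ trials. By (ii), the hypothesis from that trial satisfies

$$(1-\beta)e^+(h_{T,i})\le k\beta+(3k+2)\xi<\epsilon(1-\beta).$$

The union contains this hypothesis, so the union is $\epsilon$-good. The five excluded events have total probability at most $\delta$.

(b) Use the unanchored sieve with $\theta=1$. Let $m=\lceil600k/\epsilon\rceil$ and $\beta\le1/(20m)$. Take $T$ directly from the oracle, and choose $i$ uniformly.

With probability at least $19/20$, $T$ has no errors. Conditioned on this, $h_{T,i}\subseteq c$, and the same symmetry gives $\mathbf E[e^+(h_{T,i})]\le2(k+2)/m\le\epsilon/100$. Call a trial *successful* if it has no errors and $e^+(h_{T,i})\le\epsilon/5$. Trials succeed independently, each with probability at least $9/10$.

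Output the majority vote of $r=O(\ln(1/\delta))$ trials. Except with probability $\delta/2$, at least $3r/4$ of them succeed. The vote then rejects every point outside $c$. It rejects a point of $c$ only if at least $r/4$ successful hypotheses do, so $e^+\le4\epsilon/5$. □

## 6 Limits on efficient positive-only learning

Pruning is also necessary. The induced distribution of Theorem 1 can be offered to a learner on any set of points, whether or not they carry a star. A point that the learner accepts too often must be implied by the others.

**Theorem 12** *Let $\epsilon=\epsilon(n)$, and suppose some polynomial-time algorithm $A$ for $C$ is $(\epsilon,\delta,\beta)$-tolerant. Then $C$ has an efficient $k$-pruner in each of the following cases:*

*(a) $\beta\ge\epsilon/(k+1+\epsilon)$ and $\delta=1/(3k+3)$;*

*(b) $\beta\ge2\epsilon/(k+1)$ and $\delta=1/4$.*

**Proof:** Let $\sigma=1$ in case (a) and $\sigma=2$ in case (b). Put $b=\sigma\epsilon/(k+1+\sigma\epsilon)\le\beta$. Given $v$ and $W$, let the distribution $I$ give weight $b$ to each point of $W$ and the rest to $v$. Let $p(u)$ be the probability that $A$, run on draws from $I$, outputs a hypothesis accepting $u$. A run or evaluation that exceeds its time bound counts as rejection.

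Suppose some concept contains $v$ and $W\setminus\{u\}$ but omits $u$. Then $I$ is an induced distribution for that concept at rate $b$, with all errors equal to $u$. Concentrating $D^-$ on $u$ shows that $p(u)\le\delta$. So every $u$ with $p(u)>\delta$ is a valid answer.

Suppose next that some concept contains $W\cup\{v\}$. Then $I$ is induced for that concept at rate $b$: put $D^+(u)=\sigma\epsilon/(k+1)$ for each $u\in W$, and place the remaining weight and all errors on $v$. A good hypothesis accepts at least one point of $W$ in case (a), and more than half of $W$ in case (b). Thus

$$\max_up(u)\ge\frac{1-\delta}{k+1}\ge2\delta\ \text{ in case (a)},\qquad \max_up(u)\ge\frac38=\frac{3\delta}2\ \text{ in case (b)}.$$

By repeated simulation, estimate every $p(u)$ to within $\delta/5$, with total failure probability $\eta$. Output a point whose estimate exceeds $5\delta/4$, and fail if there is none. □

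The two reductions meet exactly.

**Corollary 13** *For any $k=k(n)$ and $\epsilon_0=\epsilon_0(n)\le1/4$, the following are equivalent.*

1. *$C$ has an efficient $k$-pruner.*
2. *For all $\epsilon$ and $\delta$, every rate $\beta<\epsilon/(k+\epsilon)$ can be tolerated in time polynomial in $n$, $\ln(1/\delta)$ and $1/\Delta$.*
3. *Some polynomial-time algorithm is $\left(\epsilon_0,\ \frac1{3k+3},\ \frac{\epsilon_0}{k+1+\epsilon_0}\right)$-tolerant.*

**Proof:** Theorem 10(a) shows that 1 implies 2. At the parameters of 3 we have $\Delta=\beta\ge1/\mathrm{poly}(n)$, so 2 implies 3. Theorem 12(a) shows that 3 implies 1. □

For small $\delta$, the efficient error rate therefore moves in discrete steps. An algorithm that reaches one step, at a single accuracy, can be improved to any rate short of the next step, at every accuracy.

**Corollary 14** *Let $\epsilon=\epsilon(n)$ and $\beta=\beta(n)>0$.*

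*(a) If some polynomial-time algorithm using $s$ examples is $(\epsilon,1/8,0)$-tolerant, then some polynomial-time algorithm is $(\epsilon,1/4,1/(8s))$-tolerant.*

*(b) If some polynomial-time algorithm is $(\epsilon,1/4,\beta)$-tolerant, then some polynomial-time algorithm using $O(1/\beta)$ examples is $(\epsilon,1/8,0)$-tolerant.*

**Proof:** In (a), the probability that any of the $s$ examples is an error is at most $1/8$. In (b), Theorem 1 gives $\beta<\epsilon$, so $k=\lceil2\epsilon/\beta\rceil$ is $O(\epsilon/\beta)$. Apply Theorem 12(b) and then Theorem 10(b). □

Part (b) has no analogue for algorithms that use both kinds of examples. With both kinds, symmetric functions can be learned efficiently at rate $\Omega(\epsilon)$ [18, Theorem 11], yet they require $\Omega(n/\epsilon)$ examples.

Finally, we show that the efficient rate can be far below the absolute one. We use the standard fact that one-way permutations yield non-interactive commitments $\mathrm{Com}_n(j;r)$ that are perfectly binding and computationally hiding [12, Section 4.4]. That is, the commitment determines $j$, but for random $r$ the commitments to different values are computationally indistinguishable.

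**Theorem 15** *Assume that one-way permutations exist, and let $K=K(n)\ge2$ be any integer-valued polynomial. There is a class with instance length $n^{O(1)}+O(\log K)$, where the exponent does not depend on $K$, that has the following properties.*

1. *$E_{MAL,+}(C_n)=\epsilon/(1+\epsilon)$.*
2. *Every rate below $\epsilon/(K+\epsilon)$ is efficiently tolerable, in the sense of Theorem 10(a).*
3. *For any $\epsilon=\epsilon(n)$, no polynomial-time algorithm is $(\epsilon,1/(3K),\epsilon/(K+\epsilon))$-tolerant, and none is $(\epsilon,1/4,2\epsilon/K)$-tolerant.*

**Proof:** The points are pairs $(y,i)$, where $y$ is a string of the length of a commitment and $0\le i\le K$. There are two kinds of concepts:

- for every $y$, the set $c_y=\{(y,i):0\le i\le K\}$;
- for every $1\le j\le K$ and every $r$, the set $c_y\setminus\{(y,j)\}$, where $y=\mathrm{Com}_n(j;r)$.

By perfect binding, each point lies in at most two distinct concepts. Hence $\tau=1$, and Corollary 7 gives the first property.

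No concept has $K+2$ points, so the algorithm that always fails is a $K$-pruner. This gives the second property.

If the third property were false, Theorem 12 would give an efficient $(K-1)$-pruner. Run it with $\eta=1/(4K)$ on the anchor $(y,0)$ and the set $W=\{(y,i):1\le i\le K\}$. Let $J$ be uniform in $\{1,\dots,K\}$.

If $y$ commits to $J$, then $(y,J)$ is an invalid answer, and it is output with probability at most $\eta$. If $y$ commits to an independent uniform value, then the output is independent of $J$. Since "fail" is invalid, $(y,J)$ is then output with probability at least $(1-\eta)/K$. The two probabilities differ by at least $1/(2K)$, which contradicts hiding. □

Figure 1 compares our results with the earlier bounds.

| | Kearns and Li [18] | This paper ($\epsilon\le1/4$) |
|---|---|---|
| Rate for small $\delta$ | below $\epsilon/(t-1)$ if $\delta\le1/t$ | exactly $\epsilon/(\tau+\epsilon)$ if $\delta<1/(\tau+1)$ |
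| Rate for $1/t<\delta<1/2$ | open | below $\epsilon/(\lceil(1-\delta)t\rceil-1)$; can exceed $\epsilon/(t-1)$ |
| Sample size for symmetric functions at $\beta=\epsilon/(8n)$ | $O\big(\frac n\epsilon\ln\frac n\delta\big)$ | $\Theta\big(\frac n\epsilon\ln\frac1\delta\big)$ if $\delta\le1/16$ |
| Efficient rate and error-free sample size $s$ | $\Omega((\ln s)/s)$, using both oracles | reciprocal up to constants, for positive-only learning at constant confidence |

Figure 1: Bounds for positive-only learning with malicious errors. Here $t-1\le\tau\le t$. The results of [18] first appeared in preliminary form in [17].
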